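# A Gap in the Size of the Subautomata Associated to the Words of a Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inference algorithms of the *WASRI* family associate to each positive word an irreducible non deterministic automaton, obtained from the word by merging states. In a regular language these automata have bounded size. We ask how slowly they can grow in a language which is not regular.

Suppose that the alphabet has $\sigma\ge 2$ letters and that a smallest automaton is chosen for each word. We prove that the slowest possible growth, over words of length at most $n$, has order $\sqrt{\log\log n}$. Every non regular language needs $(1/\sqrt{\sigma}-o(1))\sqrt{\log\log n}$ states for infinitely many $n$, and we construct one for which $(1/\sqrt{\sigma-1}+o(1))\sqrt{\log\log n}$ states always suffice.

If automata are also associated to the negative words, at least $(2-o(1))\sqrt{\log n/\log\log n}$ states are needed infinitely often. Among the languages whose syntactic monoid is not periodic, the slowest growth is then $n^{1/2+o(1)}$.

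## 1 Introduction

The *WASRI* algorithms of Vázquez de Parga, García and Ruiz [12] infer a regular language one positive word at a time. The states of the automaton that accepts only that word are merged for as long as no negative word is accepted, and the hypothesis is the union of the resulting automata. Convergence rests on a finiteness property. In a regular language these *subautomata associated to words* embed in the universal automaton, so their size is bounded.

A learner who does not know whether the target is regular may use this property as a test, and watch whether the subautomata keep growing. How slowly can they grow if the target is not regular? We have not found this question in the literature.

Let $s_L(n)$ be the least $k$ such that every word of $L$ of length at most $n$ has an associated subautomaton with at most $k$ states. Our main result is that, over $\sigma\geq2$ letters,

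$$\frac1{\sqrt{\sigma}}\ \le\ \inf_{L\text{ not regular}}\ \limsup_{n\to\infty}\frac{s_L(n)}{\sqrt{\log\log n}}\ \le\ \frac1{\sqrt{\sigma-1}} .$$

Below this threshold the algorithms converge, when given all the labelled words up to each length, with no previous assumption on the target. We also show that a non regular language and its complement cannot both be near the threshold.

The closest classical result is due to Karp [7]: if $L$ is not regular, a deterministic automaton which agrees with $L$ up to length $n$ needs more than $n/2$ states for infinitely many $n$. For a non deterministic automaton this gives a logarithmic bound, see Shallit and Breitbart [10]. Bousquet, Feuilloley and Zeitoun [3] prove a gap for the local certification of paths by writing a property as a union of automata, one for each size of certificate. In our problem each word chooses its own automaton, so $s_L$ is a finite state analogue of instance complexity [9]. Our lower bound is Karp's argument applied to the product of all automata of a given size. A product of this kind is also used for prime languages by Kupferman and Mosheiff [8].

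The main work lies in the upper bound. It is known that exponentially many small automata can jointly control doubly exponentially long words. Arenas, Barceló, Cofré and Kozachinskiy [2] obtain length $2^{2^{\Omega(k)}}$ from deterministic automata with $k$ states, each of which compares blocks of the input lexicographically with an address of its own. Delb, Orlikowski, Sinclair-Banks, Spenner and Węgrzycki [4] store an address in the transitions and let the input query it, over a growing alphabet. We use both ideas. We also use the devices of reserving one letter to select states, from Domaratzki, Kisman and Shallit [5], and of chaining longer and longer segments, from Stearns, Hartmanis and Lewis [11]. What we add is a construction over a fixed alphabet which reaches length $2^{2^{(\sigma-1-o(1))k^2}}$ with non deterministic automata, and does so at all scales within one language.

Section 2 fixes the notation. Section 3 proves the lower bound and section 4 the upper bound. Section 5 treats positive and negative words together, section 6 gives two examples, and section 7 contains the conclusions.

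## 2 Preliminary Definitions and Notation

### 2.1 Finite Automata

The alphabet $\Sigma$ has $\sigma$ letters, $\lambda$ is the empty word and $\bar L=\Sigma^*-L$. Logarithms are in base 2.

An *automaton* is a non deterministic finite automaton $\mathcal A=(Q,\Sigma,\delta,I,F)$. Its language is $L(\mathcal A)$ and its number of states is $|\mathcal A|$. Transitions labelled $\lambda$ may be used in constructions, since they can be removed without adding states. To *merge* two states is to identify them, keeping all transitions. The new state is initial (resp. final) if one of the two was.

We will use the following consequence of the product construction.

**Proposition 1.** *If $y$ labels $r$ paths, each in an automaton with at most $k$ states, then some word of length less than $k^r$ labels $r$ paths with the same respective ends.*

*Proof.* If $|y|\ge k^r$, two positions of $y$ carry the same $r$-tuple of states. Delete the factor between them and repeat. ∎

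Two words $u,v$ are *syntactically equivalent* for $L$ if $yuz\in L\Leftrightarrow yvz\in L$ for all $y,z$. The syntactic monoid of $L$ is *periodic* if for every $u$ there are $i\neq j$ such that $u^i$ and $u^j$ are equivalent.

The next result is the block cancellation theorem of Ehrenfeucht, Parikh and Rozenberg. It is needed only in section 5.

**Theorem 1.** [6] *Let $L\subseteq\Sigma^*$. Suppose that there is $K$ such that, for every word $x$ and every factorization $x=y_0y_1\cdots y_K$, there are $1\le i<j\le K$ with*
$$y_0\cdots y_{i-1}y_j\cdots y_K\in L\iff x\in L .$$
*Then $L$ is regular.*

### 2.2 Grammatical Inference

The following notions come from [12]. We apply them to arbitrary languages.

An automaton $\mathcal A$ is *irreducible in $L$* if $L(\mathcal A)\subseteq L$ and every merge of two different states makes it accept a word of $\bar L$. The automaton $\mathcal A_x$ consists of a single path labelled $x$, from its initial state to its final state. A *subautomaton associated to $x$ in $L$* is an automaton irreducible in $L$ obtained from $\mathcal A_x$ by a sequence of merges.

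On a sample $(D_+,D_-)$, an algorithm of the *WASRI* family outputs a disjoint union of subautomata associated to words of $D_+$ in $\Sigma^*-D_-$, which together accept $D_+$. We call them the *components* of the output. The *sample of order $n$* of $L$ consists of all the words of length at most $n$, labelled according to $L$.

## 3 The Size of the Subautomata Associated to a Word

**Definition 1.** *For $x\in L$, let $s_L(x)$ be the least number of states of a subautomaton associated to $x$ in $L$. Let $s_L(n)$ be the maximum of $s_L(x)$ over $x\in L$ with $|x|\le n$, or $0$ if there is no such word.*

**Proposition 2.** *The number $s_L(x)$ is the least size of an automaton $\mathcal A$ with $x\in L(\mathcal A)\subseteq L$. The language $L$ is regular if and only if $s_L$ is bounded.*

*Proof.* Every associated subautomaton satisfies $x\in L(\mathcal A)\subseteq L$. Conversely, take a smallest automaton $\mathcal A$ with this property and an accepting path for $x$. Merge the states of $\mathcal A_x$ at which the path visits the same state of $\mathcal A$. The result accepts $x$ and is isomorphic to a part of $\mathcal A$. It is irreducible in $L$ by the minimality of $|\mathcal A|$.

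If $L$ is regular, any automaton for $L$ gives a bound for $s_L$. If $s_L$ is bounded, $L$ is a finite union of regular languages. ∎

It matters that the smallest subautomaton is chosen. With an unfavourable order of merges the growth is always at least polynomial.

**Proposition 3.** *If $L$ is not regular, infinitely many $y\in L$ have an associated subautomaton with at least $(|y|/(\sigma+1))^{1/3}$ states.*

*Proof.* There are associated subautomata $\mathcal A$ with $k=|\mathcal A|$ arbitrarily large. Each has an accepting path which uses all its transitions, of which there are at most $\sigma k^2$. Keep the first use of each transition and shorten the remaining parts to simple paths. The new path has a label $y$ of length at most $(\sigma+1)k^3$, and merging the states of $\mathcal A_y$ along it gives back $\mathcal A$. ∎

We state the lower bound in a form that asks only for consistency with a finite sample.

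**Theorem 2.** *Let $L\subseteq\Sigma^*$. For each $n$, let $H_n$ be a union of languages of automata with at most $k_n$ states, such that $H_n$ and $L$ agree on the words of length at most $n$. If*
$$\limsup_{n\to\infty}\frac{k_n}{\sqrt{\log\log n}}<\frac1{\sqrt\sigma},$$
*then $L$ is regular and $H_n=L$ for all large $n$. In particular, every non regular language satisfies $\limsup s_L(n)/\sqrt{\log\log n}\ge 1/\sqrt\sigma$.*

*Proof.* There are $2^{\sigma k^2}$ transition relations on the set of states $\{1,\dots,k\}$. Write $u\equiv_k v$ if, in each of them, $u$ and $v$ connect the same pairs of states. This is a congruence with at most
$$T(k)=2^{k^2 2^{\sigma k^2}}$$
classes, so each class contains a word of length less than $T(k)$. Every automaton with at most $k$ states accepts a union of classes.

Since $\log\log T(k)=\sigma k^2+2\log k$, there is $n_0$ with $T(k_n)\le n$ for all $n\ge n_0$. For such an $n$ let $k=\max(k_n,k_{n+1})$. Both $H_n$ and $H_{n+1}$ are unions of classes of $\equiv_k$. Each class contains a word of length at most $n$, on which they agree. Hence $H_n=H_{n+1}$. It follows that the regular language $H_{n_0}$ agrees with $L$ on all words.

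For the last assertion, form $H_n$ from smallest subautomata associated to the words of $L$ of length at most $n$. ∎

## 4 A Non Regular Language with Very Small Subautomata

**Theorem 3.** *Over every alphabet with $\sigma\ge2$ letters there is a non regular language $L$ such that*
$$s_L(n)\le\sqrt{\frac{\log\log n}{\sigma-1}}+O\big((\log\log n)^{1/4}\big).$$

The language will consist of the words which contain an error. A word is divided into segments, and an error in segment $t$ is detected by an automaton with about $t^2$ states. Such an automaton is needed only if segment $t-1$ is correct, and correct segments are very long.

Throughout this section $a$ and $b$ are two fixed letters. The constants in the $O$-notation depend only on $\sigma$.

### 4.1 The Words of Level $t$

A *piece* is a word in which $b^8$ occurs exactly once, as a suffix. Two particular pieces are $\#=b^8$ and $\diamond=ab^8$. Let $P$ be the set of pieces other than $\#$. A *segment* is a word of $S=P^*\#$.

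The pieces form a prefix code, and so do the segments. We say that $x$ *has $t$ segments* if it has a prefix in $S^t$, and in that case its $t$-th segment is uniquely determined. For $t\geq 1$, the language $S^t$ is accepted by an automaton with $O(t)$ states.

Fix a *level* $t\ge1$ and let
$$k=t^2,\qquad N=(\sigma-1)k^2 .$$
Enumerate the set $\{1,\dots,k\}\times(\Sigma-\{a\})\times\{1,\dots,k\}$ as $(i_e,c_e,j_e)$, for $1\le e\le N$. Let $V$ be the set of vectors in $\{0,1\}^N$ with exactly $\lfloor N/2\rfloor$ ones, in lexicographical order. Its cardinality $m_t$ satisfies
$$m_t\ge 2^N/(N+1).\tag{1}$$

For $2\le\tau\le7$, $1\le e\le N$ and $0\le h\le N$, define the *name* $\nu(\tau,e,h)$ as follows. Write $\tau$ with three binary digits, then $e$ and $h$ with $\lceil\log(N+1)\rceil$ digits each, and replace $0$ by $aa$ and $1$ by $ab$. All names have the same length $\ell$, with $\ell\geq10$ and $\ell=O(\log(t+1))$. No name contains $bb$.

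The *cell* with this name is the piece
$$[\tau,e,h]=\nu(\tau,e,h)\ a^{i_e}c_e\,a^{k+1-j_e}\ b^{\tau}a^{k+2}b^8 .$$
We call $\tau$ its *type*. The type is encoded in its first six letters.

For $\beta\in V$, put $h_e=\beta_1+\dots+\beta_e$. The *block* of $\beta$ is
$$w(\beta)=\Big(\prod_{e=1}^N[2+\beta_e,e,h_e]\,[4+\beta_e,e,h_e]\,[6+\beta_e,e,h_e]\Big)\diamond .$$
Each bit of $\beta$ is thus written three times, with three different types.

**Definition 2.** *A segment is well formed for level $t$ if it is $w(\beta^1)\cdots w(\beta^r)\#$ with $r\ge0$ and $\beta^1,\dots,\beta^r\in V$. Such a segment omits $\alpha\in V$ if there are $0\le p<q\le r+1$ such that:*

1. *$p=0$ or $\beta^p<\alpha$.*
2. *$q=r+1$ or $\beta^q<\alpha$.*
3. *$\beta^i\ne\alpha$ for all $p<i<q$.*

*A segment is $t$-correct if it is well formed for level $t$ and omits no vector of $V$.*

**Proposition 4.** *There are $t$-correct segments, and all of them have length at least $2^{m_t}$.*

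*Proof.* Let $\alpha^1<\dots<\alpha^{m_t}$ be the vectors of $V$. Let $n_i$ be the number of terms of $\beta^1,\dots,\beta^r$ which are at most $\alpha^i$, with $n_0=0$. The terms smaller than $\alpha^i$ divide the sequence into $n_{i-1}+1$ intervals, possibly empty. The vector $\alpha^i$ is not omitted if and only if it occurs in all these intervals. A correct segment therefore has $n_i\ge2n_{i-1}+1$, and so $r\ge2^{m_t}-1$.

To obtain a correct segment, start from the empty sequence. For $i=1,\dots,m_t$, insert $\alpha^i$ in each of the $n_{i-1}+1$ available places. (This is the usual construction of the Zimin words.) ∎

### 4.2 The Automata of Level $t$

We first deal with errors of form. An automaton which detects one of them has to measure only one long run of letters $a$.

**Proposition 5.** *Let $z$ be a segment which is not well formed for level $t$. There is an automaton with $k+O(\ell)$ states which accepts every word of $z\Sigma^*$, and which accepts neither $\lambda$ nor any word beginning with a well formed segment.*

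*Proof.* The pieces which may come next, after a nonempty initial sequence of pieces of a well formed segment, depend only on the last piece of that sequence:

- After $\diamond$ comes $\#$ or the first cell of a block.
- After $[\tau,e,h]$ with $\tau\le5$ comes $[\tau+2,e,h]$.
- After $[\tau,N,h]$ with $\tau\ge6$ comes $\diamond$.
- After $[\tau,e,h]$ with $\tau\ge6$ and $e<N$ comes a cell $[2+d,e+1,h+d]$, where $d\in\{0,1\}$ and $0\le\lfloor N/2\rfloor-h-d\le N-e-1$.

Factor $z$ into pieces, and let $z_1\cdots z_p$ be the shortest initial sequence of them which is not a prefix of a well formed segment. Let $G$ be the set of pieces allowed after $z_1\cdots z_{p-1}$. Then $z_p\notin G$.

We first find a language $J$, accepted with $k+O(\ell)$ states, such that
$$z_p\Sigma^*\subseteq J,\qquad G\Sigma^*\cap J=\emptyset,\qquad\lambda\notin J .$$
As pieces form a prefix code, $z_p$ has a shortest prefix $vc$, with $c\in\Sigma$, which is not a prefix of a member of $G$. The word $v$ is a proper prefix of some $g\in G$, and no word of $G\Sigma^*$ begins with $vc$.

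If $|v|<\ell$, take $J=vc\Sigma^*$. Otherwise $g$ is a cell, since $\ell\ge10$. Write $v=\nu v'a^i$, where $\nu$ is the name of $g$ and $v'$ does not end in $a$. Let $q$ be the number of letters of $v'$ different from $a$. Then $q\le16$ and $i\le k+2$. Take
$$J=\nu\,\big(a^*(\Sigma-\{a\})\big)^q\,a^ic\,\Sigma^* .$$
This language contains $z_p\Sigma^*$ and is accepted with $k+O(\ell)$ states. A word of $G\Sigma^*\cap J$ would begin with $\nu$, hence with $g$. The factor matched by $(a^*(\Sigma-\{a\}))^q$ would then be $v'$, so the word would begin with $vc$, which is impossible.

If $p=1$, an automaton for $J$ has the required properties. If $p>1$, let $H=\{\diamond\}$ when $z_{p-1}=\diamond$. Otherwise let $H$ be the set of pieces which begin with the name of $z_{p-1}$. The language $P^*HJ$ contains $z\Sigma^*$ and is accepted with $k+O(\ell)$ states.

Suppose that a word of $P^*HJ$ begins with a well formed segment. Its prefix matched by $P^*H$ consists of pieces of that segment, and the last of them must be $z_{p-1}$. The rest of the word then lies in $G\Sigma^*\cap J$, a contradiction. ∎

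We now deal with omissions. The vector $\alpha$ has $(\sigma-1)k^2$ bits, which will be stored as the presence or absence of transitions among $k$ states. A path can witness only that a transition is present. This suffices to test $\beta<\alpha$, and it suffices to test $\beta\neq\alpha$ because all the vectors have the same number of ones. Writing each bit three times allows three tests to share the same $k$ states.

**Proposition 6.** *For every $\alpha\in V$ there is an automaton with $k+O(\ell)$ states which rejects $\lambda$, and which accepts a word beginning with a well formed segment if and only if that segment omits $\alpha$.*

*Proof.* We first describe omissions by a regular expression whose symbols match pieces. The symbols $\diamond$ and $\#$ match themselves. The symbol $X_\tau$ matches every cell of type $\tau$, and $Y_\tau$ matches the cells $[\tau,e,h]$ with $\alpha_e=1$. Let $X$ be the sum of all the $X_\tau$, and let $X_{\ne\tau}$ be this sum without $X_\tau$. Put
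$$R_1=(X_{\ne3}+Y_3)^*\,Y_2\,X^*\diamond,\qquad R_2=X^*\,Y_4\,X^*\diamond,\qquad R_3=(X_{\ne7}+Y_7)^*\,Y_6\,X^*\diamond .$$

Each of $R_1$ and $R_3$ matches $w(\beta)$ if and only if there is $e$ with $\beta_e=0$, $\alpha_e=1$ and $\beta_{e'}\le\alpha_{e'}$ for all $e'<e$. This is equivalent to $\beta<\alpha$. The expression $R_2$ matches $w(\beta)$ if and only if $\beta_e=0$ and $\alpha_e=1$ for some $e$. As $\alpha$ and $\beta$ have the same number of ones, this is equivalent to $\beta\ne\alpha$. Hence a well formed segment omits $\alpha$ if and only if some initial sequence of its pieces matches
$$E=\big(\lambda+(X^*\diamond)^*R_1\big)\,R_2^*\,(R_3+\#).$$

Take the standard automaton with $\lambda$-transitions for $E$, with one transition for each occurrence of a symbol and one final state without outgoing transitions. It has $O(1)$ states. For $\tau\in\{2,3,4,6,7\}$, the symbol $Y_\tau$ labels exactly one transition, say from $p_\tau$ to $q_\tau$. We turn this automaton into one over $\Sigma$.

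1. Add loops on all letters at the final state.
2. Replace each transition labelled $\diamond$ or $\#$ by a path which reads that word. Replace each transition labelled $X_\tau$ by its own copy of an automaton for the pieces whose first six letters encode $\tau$.
3. Add a single *memory*, with states $0,\dots,k+1$. Its transitions are $(i,a,i+1)$ for $0\le i\le k$, and $(i_e,c_e,j_e)$ for every $e$ with $\alpha_e=1$.
4. Replace the transition labelled $Y_\tau$ by an *entrance* and an *exit*, both with new inner states. The entrance goes from $p_\tau$ to state $0$ and reads the words of length $\ell$ whose first six letters encode $\tau$. The exit goes from state $k+1$ to $q_\tau$ and reads $b^\tau a^+b^8$.

The result has $k+O(\ell)$ states and rejects $\lambda$. On the pieces of a well formed segment, step 2 preserves the meaning of the symbols. It remains to check that sharing the memory preserves the meaning of $Y_\tau$.

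Consider an accepting path which takes the entrance of $p_\tau$ at the beginning of a piece of the segment. The first six letters exclude $\diamond$ and $\#$. The piece is therefore a cell $[\tau,e,h]$, and the path reaches state $0$ at the end of its name. The rest of the cell is
$$a^{i_e}c_e\,a^{k+1-j_e}\ b^{\tau}a^{k+2}b^8 .$$

No path inside the memory is labelled $a^{k+2}$, so an exit is taken before the end of this factor. Exits start at state $k+1$, which can be entered only by the letter $a$, and they begin by reading $b^{\tau'}a$ for some $\tau'\ge2$. The exit is thus taken at the beginning of a maximal run of $\tau'$ letters $b$. Since $c_e$ stands between two letters $a$, the only possible run is $b^\tau$.

Consequently $\tau'=\tau$, and the path arrives at $q_\tau$ exactly at the end of the cell. Inside the memory it has gone from $0$ to $k+1$ reading $a^{i_e}c_ea^{k+1-j_e}$. This requires the transition $(i_e,c_e,j_e)$, that is, $\alpha_e=1$. Conversely, if $\alpha_e=1$, the cell labels such a path from $p_\tau$ to $q_\tau$. ∎

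### 4.3 The Language

*Proof of Theorem 3.* Let $\mathcal F_t$ be the set of all the automata given by Propositions 5 and 6 for level $t$. Define
$$L_t=\bigcup_{\mathcal A\in\mathcal F_t}S^{t-1}L(\mathcal A),\qquad L=\bigcup_{t\ge1}L_t .$$
Each language $S^{t-1}L(\mathcal A)$ is contained in $L$ and is accepted with $t^2+O(t)$ states. As $S$ is a prefix code, the two propositions show that for every word $x$ with $t$ segments
$$x\notin L_t\iff\text{the $t$-th segment of $x$ is $t$-correct.}\tag{2}$$

Let $x\in L$ with $|x|\le n$, and let $t$ be the least level such that $x\in L_t$. By Proposition 2, $s_L(x)\le t^2+O(t)$. If $t\ge2$, then $x$ has $t-1$ segments and is not in $L_{t-1}$. By (2) and Proposition 4, $n\ge2^{m_{t-1}}$. From (1) we get
$$\log\log n\ \ge\ (\sigma-1)(t-1)^4-O(\log t).$$
Thus $t\le(\log\log n/(\sigma-1))^{1/4}+O(1)$, which gives the stated bound.

To see that $L$ is not regular, choose an $i$-correct segment $z_i$ for each $i$. By (2), the word $z_1\cdots z_t$ is not in $L_i$ for $i\le t$. It is not in $L_{t+1}$, because the automata of $\mathcal F_{t+1}$ reject $\lambda$. It has too few segments to be in $L_i$ for $i>t+1$. Hence $S^t-L$ is not empty, and by (2) and Proposition 4 all its words have length at least $2^{m_t}$.

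If $L$ were regular, $S^t-L$ would be accepted by an automaton of size linear in $t$, and would contain a word of length linear in $t$. This contradicts (1) for large $t$. ∎

**Corollary 1.** *Let $\sigma\ge2$, and run an algorithm of the WASRI family on the samples of order $n=1,2,\dots$ of a language $L$.*

1. *Suppose that, for some $c<1/\sqrt\sigma$ and all large $n$, every component of the output has at most $c\sqrt{\log\log n}$ states. Then $L$ is regular, and the output accepts exactly $L$ for all large $n$.*
2. *Suppose that the algorithm selects a smallest subautomaton for each word it processes. Then there is a non regular $L$ for which every component has at most $(1/\sqrt{\sigma-1}+o(1))\sqrt{\log\log n}$ states.*

*Proof.* The first part is Theorem 2. For the second, $L\subseteq\Sigma^*-D_-$ and Proposition 2 give $s_{\Sigma^*-D_-}(x)\le s_L(x)$ for $x\in D_+$, so Theorem 3 applies. ∎

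## 5 Subautomata for Positive and Negative Words

A learner may also exchange $D_+$ and $D_-$, and associate subautomata to the negative words. This reveals non regularity much sooner.

**Definition 3.** *An automaton $\mathcal A$ is pure for $L$ if $L(\mathcal A)\subseteq L$ or $L(\mathcal A)\subseteq\bar L$. Two automata are opposite if the language of one is contained in $L$ and that of the other in $\bar L$. Let $s^\pm_L(x)$ be the least size of a pure automaton accepting $x$, and let $s^\pm_L(n)=\max_{|x|\le n}s^\pm_L(x)$.*

By Proposition 2, $s_L^\pm(n)=\max(s_L(n),s_{\bar L}(n))$.

**Theorem 4.** *Every non regular language $L$ satisfies*
$$\limsup_{n\to\infty}\frac{s^\pm_L(n)}{\sqrt{\log n/\log\log n}}\ \ge\ 2 .$$

*Proof.* Fix $K\ge2$. By Theorem 1 there is a word $x=y_0\cdots y_K$ such that, for all $1\le i<j\le K$, exactly one of $x$ and
$$x_{ij}=y_0\cdots y_{i-1}y_j\cdots y_K$$
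belongs to $L$. Choose $x$ of minimum length $n$, and let $k=s^\pm_L(n)$.

For $x$ and for each $x_{ij}$, fix a pure automaton with at most $k$ states and an accepting path. There are $r=1+\binom K2$ paths in all. The path for $x$ visits different states at the $K$ boundaries between factors, for otherwise its automaton would accept some $x_{ij}$. Hence $k\ge K$ and $n\ge K-1$.

Each factor $y_i$ is read by at most $r$ of the paths. If $|y_i|\ge k^r$, Proposition 1 allows us to replace it by a shorter word in all of them at once. The new words are accepted by the same pure automata, which contradicts the choice of $x$. Therefore
$$n\le(K+1)k^r\le(k+1)\,k^{1+k(k-1)/2}.$$
For large $K$ this gives $\log n\le\frac12k^2\log k$, and hence $k\ge(2-o(1))\sqrt{\log n/\log\log n}$. The result follows, as $n$ tends to infinity with $K$. ∎

Under a mild hypothesis, two paths can do the work of these $r$ paths, and the bound becomes polynomial. The hypothesis holds for all non regular commutative languages, including the unary ones, since a finitely generated commutative periodic monoid is finite.

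**Theorem 5.** *If the syntactic monoid of $L$ is not periodic, then $\limsup s^\pm_L(n)/\sqrt n>0$.*

*Proof.* Let $u$ be a word whose powers are pairwise inequivalent. It suffices to find words $x$ with $k=s_L^\pm(x)$ arbitrarily large and $|x|=O(k^2)$, where the constant may depend on $L$.

For $M\geq1$, call two opposite automata $\mathcal A,\mathcal B$ *$M$-adjacent* if there are words $y,z$ and integers $i\ge|\mathcal A|$, $j\ge|\mathcal B|$ such that
$$i\equiv j\pmod M,\qquad yu^iz\in L(\mathcal A),\qquad yu^jz\in L(\mathcal B).$$
In this situation the path in $\mathcal B$ repeats a state at the boundaries of the copies of $u$. So there is $d$, with $1\le d\le|\mathcal B|$, such that $\mathcal B$ accepts $yu^{j+pd}z$ for all $p\ge0$. The analogous statement holds for $\mathcal A$.

*Case 1: there is an $M$-adjacent pair for every $M$.* Fix $K$ and let $M=K!$. Choose an $M$-adjacent pair with $|\mathcal A|+|\mathcal B|$ minimum, and suppose by symmetry that $k=|\mathcal A|\ge|\mathcal B|$. Then $k>K$, for otherwise both automata would accept $yu^{i+pM}z$ for large $p$. By Proposition 1 we may assume that $|y|,|z|<k^2$. Let $d\le k$ be as above.

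We now reduce the exponent $i$. While it is at least $k+kd$, consider the first $kd+1$ boundaries of the copies of $u$ on the path in $\mathcal A$. Two of them carry the same state and have positions congruent modulo $d$. Delete the copies between them. The process ends with a word $x=yu^{i'}z\in L(\mathcal A)$ such that
$$k\le i'<k+k^2,\qquad i'\le i,\qquad i'\equiv i\pmod d .$$

Put $j'=j+(i-i')(M-1)$. Then $\mathcal B$ accepts $yu^{j'}z$, and $j'\equiv i'\pmod M$. A pure automaton accepting $x$ with fewer than $k$ states would therefore be $M$-adjacent to $\mathcal B$, contrary to the choice of the pair. So $s^\pm_L(x)=k>K$, while $|x|\le2k^2+(k^2+k)|u|$.

*Case 2: for some $M$ there is no $M$-adjacent pair.* Fix $j$. As $u^j$ and $u^{j+M}$ are inequivalent, there are opposite automata $\mathcal A,\mathcal B$ and words $y,z$ with $yu^jz\in L(\mathcal A)$ and $yu^{j+M}z\in L(\mathcal B)$. Choose them with $|\mathcal A|+|\mathcal B|$ minimum, and let $k$ be the larger of the two sizes. Since the pair is not $M$-adjacent, $k>j$.

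Again we may assume that $|y|,|z|<k^2$. Of the two words, let $x$ be one accepted by an automaton of the pair with $k$ states. By minimality $s^\pm_L(x)=k$, while $|x|\le2k^2+(k+M)|u|$. ∎

## 6 Two Examples

The first example shows the difference between the two measures on a familiar language. The second shows that Theorem 5 is optimal up to a logarithmic power. Both use Chebyshev's estimate, by which the least prime not dividing $n\geq 2$ is $O(\log n)$.

### 6.1 Unequal Numbers of Letters

Let $L$ be the set of words over $\{a,b\}$ with different numbers of $a$'s and $b$'s. For $x\in L$, take the least prime $p$ which does not divide the difference of the two numbers. A counter modulo $p$, with the nonzero residues as final states, accepts $x$ and only words of $L$. So $s_L(n)=O(\log n)$.

On the other hand, a pure automaton accepting $a^ib^i$ cannot repeat a state while it reads $a^i$. Hence $s_L^\pm(n)=\Theta(n)$.

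### 6.2 The Least Prime Non Divisor

This example is a variant of the unary language of Alt and Mehlhorn [1]. Let $p_1<p_2<\cdots$ be the primes. For $n\ge1$, let $j(n)$ be the least $j$ such that $p_j$ does not divide $n$.

**Proposition 7.** *Over any alphabet, let $L=\{x\ne\lambda:\ j(|x|)\text{ is even}\}$. The syntactic monoid of $L$ is not periodic, and $s^\pm_L(n)=O(\sqrt n\,\log^{3/2}n)$.*

*Proof.* If two different powers of a letter were equivalent, the parity of $j(n)$ would be ultimately periodic, say with period $M$. But for large $i$, the multiples $Mp_1\cdots p_{i-1}$ and $Mp_1\cdots p_i$ of $M$ have $j$ equal to $i$ and $i+1$ respectively.

Now let $|x|=n\ge1$ and $j=j(n)$. Let $D$ be the product of the primes $p_i$ with $i<j$ and $j-i$ odd. Every $n'\equiv n\pmod{Dp_j}$ is divisible by $D$ and not by $p_j$. Thus $n'\neq0$, and $j(n')$ has the parity of $j$. The cycle with $Dp_j$ states which accepts the words of these lengths is therefore pure, and it accepts $x$.

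Pairing each prime $p_i$ in $D$ with $p_{i+1}$ gives $D^2\le p_1\cdots p_j\le np_j$. Hence $Dp_j\le\sqrt n\,p_j^{3/2}$. ∎

## 7 Conclusions

Over any alphabet with at least two letters, the smallest subautomata associated to the words of a language either have bounded size or reach the order $\sqrt{\log\log n}$ infinitely often, and this order is attained. Our two constants differ by the factor $\sqrt{\sigma/(\sigma-1)}$, because the construction spends one letter on selecting states. We have not determined the exact constant.

When the negative words are treated in the same way, the threshold is exponentially larger. It is $n^{1/2+o(1)}$ for languages whose syntactic monoid is not periodic. For the remaining non regular languages we have only the bound of Theorem 4, and we do not know whether a polynomial bound holds for them too.

## References

1. Alt, H. and Mehlhorn, K. *A language over a one symbol alphabet requiring only O(log log n) space*. SIGACT News 7(4), pp 31-33 (1975).
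2. Arenas, M., Barceló, P., Cofré, L. and Kozachinskiy, A. *Language Generation in the Limit: Complexity Barriers and Implications for Learning*. arXiv:2511.05759.
3. Bousquet, N., Feuilloley, L. and Zeitoun, S. *Complexity landscape for local certification*. arXiv:2505.20915.
4. Delb, A., Orlikowski, Ł., Sinclair-Banks, H., Spenner, D.A. and Węgrzycki, K. *DFA Primality is EXPSPACE-Complete*. arXiv:2612.06284.
5. Domaratzki, M., Kisman, D. and Shallit, J. *On the number of distinct languages accepted by finite automata with n states*. Journal of Automata, Languages and Combinatorics 7(4), pp 469-486 (2002).
6. Ehrenfeucht, A., Parikh, R. and Rozenberg, G. *Pumping lemmas for regular sets*. SIAM Journal on Computing 10(3), pp 536-541 (1981).
7. Karp, R.M. *Some bounds on the storage requirements of sequential machines and Turing machines*. Journal of the ACM 14(3), pp 478-489 (1967).
8. Kupferman, O. and Mosheiff, J. *Prime languages*. Information and Computation 240, pp 90-107 (2015).
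9. Orponen, P., Ko, K., Schöning, U. and Watanabe, O. *Instance complexity*. Journal of the ACM 41(1), pp 96-121 (1994).
10. Shallit, J. and Breitbart, Y. *Automaticity I: Properties of a measure of descriptional complexity*. Journal of Computer and System Sciences 53(1), pp 10-25 (1996).
11. Stearns, R.E., Hartmanis, J. and Lewis, P.M. *Hierarchies of memory limited computations*. 6th Annual Symposium on Switching Circuit Theory and Logical Design, pp 179-190 (1965).
12. Vázquez de Parga, M., García, P. and Ruiz, J. *A Family of Algorithms for Non Deterministic Regular Languages Inference*. CIAA 2006, LNCS 4094, pp 265-274 (2006).
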